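\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\COH}{\mathrm{COH}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Rational coordination without conventions\\ is undecidable under dominance and repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which win-lose coordination games can be solved by rationality alone, a question raised by Goranko, Kuusisto and R\"onnholm. We show that it is undecidable under three postulates: players avoid weakly dominated choices; they avoid a component of the game if another component is a copy of it with additional wins; and they may repeat a choice in simultaneously played copies of a game. Indeed, no algorithm separates the two-player games solved by these postulates from those in which players obeying them can follow incompatible winning conventions. This remains true if the conventions must be computable, respect iterated dominance and symmetry, and win whenever a structural convention can. It also remains true if they must instead treat independent games independently.
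\end{abstract}

\section{Introduction}

A \emph{win-lose coordination game} (\WLC{} game) is a finite game in strategic form in which all players win together or lose together. Players who cannot communicate may succeed in such a game for two different reasons. Their choices may be dictated by rationality, as when one of them has a choice that cannot lose. Or they may share a \emph{convention}, that is, one of several incompatible ways of playing, any of which would have worked had everyone adopted it \cite{Lewis}.

Goranko, Kuusisto and R\"onnholm \cite{GKR} set out to distinguish the two. They call a principle \emph{purely rational} if every ideally rational agent follows it, and they leave the notion of such an agent undefined. They build a hierarchy of candidate principles. The strongest, $\mathrm{CRC}\cap\mathrm{ES}$, combines iterated elimination of weakly dominated choices with the avoidance of symmetric alternatives. They characterise exactly the games solvable by \emph{structural} conventions, which ignore the names of choices and players. For pure rationality they obtain no such description. They observe that a strongest purely rational principle must exist, and leave open whether it goes beyond $\mathrm{CRC}\cap\mathrm{ES}$. We therefore ask:

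\begin{quote}
\emph{Can any effective criterion tell the games that rationality solves from the games that need a convention?}
\end{quote}

An answer requires some assumptions about ideally rational agents. We assume that they ignore names and avoid weakly dominated choices, as in \cite{GKR}, and we add two postulates.
\begin{itemize}
\item \emph{Dominance.} If one component of a game is a copy of another, except that some losing profiles have become winning, then the agent does not play in the poorer component.
\item \emph{Repetition.} If the agent may make a choice in a game, then she may make it in each of several copies of the game that are played at once and must all be won.
\end{itemize}
We require these postulates only for components in which winning is trivial and is not obstructed by any symmetry. Agents satisfying our assumptions are called \emph{coherent}. Our results are the following.

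\begin{enumerate}
\item[(i)] It is undecidable whether coherent agents are sure to win a given two-player game. The same holds for \emph{every} class of coherent agents that includes one of two demanding subclasses (Theorem~\ref{thm:main}). The first consists of the computable coherent agents who follow $\mathrm{CRC}\cap\mathrm{ES}$ and, among their own kind, win every game that a structural convention can win. The second consists of the agents who follow CRC, obey Dominance without restriction and treat independent games independently.

\item[(ii)] If the ideally rational agents form any such class, then the strongest purely rational principle is not computable, and every computable purely rational principle can be properly strengthened to another (Corollary~\ref{cor:incomplete}). Thus the hierarchy of \cite{GKR} has no effective completion.

\item[(iii)] These results rest on a theorem about $0$--$1$ matrices. Given the matrices $A$ and $B$ of two connected bipartite graphs on the same vertices, it is undecidable whether, for some $k$, the Kronecker power $B^{\otimes k}$ is entrywise at most $A^{\otimes k}$ after permuting rows and columns. Allowing an arbitrary nonzero common factor does not restore decidability (Theorem~\ref{thm:encoding}).
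\end{enumerate}

The study of coordination through the structure of a game goes back to Schelling \cite{Schelling}. Symmetry constraints are developed in \cite{CH,AK}, and repeated \WLC{} games are studied in \cite{KR}. The problem of arbitrary tie-breaking reappears in zero-shot coordination \cite{Hu,Treutlein}. The ideas behind our postulates are not new. Dominance is in the spirit of the payoff monotonicity of Harsanyi and Selten \cite{HS}, and Repetition is a weak form of the bracketing axiom of \cite{SSTW}. Comparing objects through powers and common factors, and extending such comparisons to additive rankings, is familiar from resource theories \cite{Fritz}. Undecidability is known there when the allowed operations are part of the input \cite{SS}, and in game theory for learning dynamics \cite{AFP}. Our games are finite, explicitly given and played once. The main external tools are theorems of Gurevich and Koryakov on tilings, of Sabidussi and Vizing on Cartesian products of graphs, and of Lov\'asz on homomorphism counts.

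\section{Win-lose coordination games}

\subsection{The setting}

We recall the notions of \cite{GKR}. A \textbf{game} $G$ with $n\geq2$ players consists of finite, nonempty, disjoint sets of \textbf{choices} $C_1,\dots,C_n$ and a set $W_G\subseteq C_1\times\dots\times C_n$ of \textbf{winning profiles}. An \textbf{isomorphism} renames the choices of each player. A \textbf{full renaming} may also permute the players. A full renaming of $G$ onto itself is a \textbf{symmetry}. In two-player games we call the choices \textbf{rows} and \textbf{columns}, and $G^T$ is $G$ with the players exchanged.

A \textbf{protocol} $\Sigma$ selects a nonempty set $\Sigma(G,i)\subseteq C_i$ for every game $G$ and player $i$. It describes the behaviour of one agent. All our protocols are \textbf{structural}, meaning that they commute with full renamings. A \textbf{principle} is a nonempty class $\mathrm P$ of protocols. It \textbf{solves} $G$ if
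\[
\Sigma_1(G,1)\times\dots\times\Sigma_n(G,n)\subseteq W_G
\quad\text{for all }\Sigma_1,\dots,\Sigma_n\in\mathrm P .
\]
The class of games solved by $\mathrm P$ is $s(\mathrm P)$. A protocol $\Sigma$ solves $G$ if $\{\Sigma\}$ does.

The \textbf{winning extension} of a choice is the set of tuples of choices of the other players with which it wins. A choice is \textbf{surely winning} if this set contains all tuples, and \textbf{losing} if it is empty. It is \textbf{dominated} if its winning extension is properly contained in that of another choice of the same player. A choice \textbf{survives} if it is never deleted when all dominated choices of all players are deleted simultaneously, round after round.

A \textbf{winning box} is a nonempty product $X_1\times\dots\times X_n\subseteq W_G$. We call it a \textbf{solution} if $X_1\cup\dots\cup X_n$ is invariant under all symmetries of $G$. In the terminology of \cite{GKR}, a profile lies in a solution exactly when it exhibits no bad symmetry. Some protocol solves $G$ if and only if $G$ has a solution \cite[Section~5]{GKR}, so solvability by structural conventions is decidable. We need three of the principles of \cite{GKR}.

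\medskip
\textbf{IRC:} \textsf{Select only undominated choices.}

\textbf{CRC:} \textsf{Select only surviving choices.}

\textbf{ES:} \textsf{If there is a solution, select only choices that occur in solutions.}

\subsection{Products, components and improvements}

Let $G$ and $H$ have the same number of players. Their disjoint union is written $G+H$. In the \textbf{product} $G\times H$ each player makes one choice in $G$ and one in $H$, and the players win if they win both games. We write $G^k$ for the product of $k$ copies of $G$, and $c^k$ for the choice $(c,\dots,c)$.

Link two winning profiles if they share a choice. A \textbf{component} of $G$ is the restriction of $G$ to the choices occurring in one connected class of winning profiles. A game is \textbf{connected} if it is itself a component. Every winning box lies in one component. The components of $G\times H$ are the products of a component of $G$ and a component of $H$: links project to both factors, and a link in one factor lifts if we keep the other profile fixed.

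We write $B\sqsubseteq A$ if there are bijections, one for each player, from the choices in $B$ to the choices in $A$ that send winning profiles to winning profiles. If also $|W_B|<|W_A|$, we write $B\sqsubset A$ and say that $A$ \textbf{improves} $B$. The relation $\sqsubseteq$ is transitive and is preserved by products and by exchanging the players.

\begin{definition}
A component of $G$ is \textbf{safe} if it contains a choice, called an \textbf{anchor}, that is surely winning within the component and is fixed by every symmetry of $G$.
\end{definition}

An anchor dominates every other choice of its owner in the component, since a choice with the same winning extension could be exchanged with it by a symmetry. The anchor and all choices of the other players in the component form a solution of $G$.

\section{Coherent protocols}

\subsection{Dominance and repetition}

\begin{definition}
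A protocol $\Sigma$ is \textbf{coherent} if it follows IRC and satisfies the following two conditions.

\smallskip
\textbf{Dominance:} \textsf{If $A$ and $B$ are safe components of $G$ and $B\sqsubset A$, then $\Sigma$ selects no choice of $B$ in $G$.}

\smallskip
\textbf{Repetition:} \textsf{If $c\in\Sigma(G,i)$ and $c^k$ lies in a safe component of $G^k$, then $c^k\in\Sigma(G^k,i)$.}

\smallskip\noindent
The class of coherent protocols is denoted by $\COH$.
\end{definition}

The argument for Dominance is that the two components offer the same options, and every way of playing in $B$, including every mistake, does at least as well in $A$. Some do better. Unlike the principle of probabilistic reasoning considered in \cite{GKR}, Dominance does not compare components of different sizes, and it does not count wins.

The argument for Repetition is that a protocol describes how an agent plays $G$ on every occasion. Since $k$ simultaneous occasions are one occasion of playing $G^k$, behaviour that is permitted on each of them should be permitted in $G^k$. The restriction to safe components prevents both postulates from conflicting with ES.

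\begin{example}
Consider the games with the following matrices, where $1$ marks a win:
\[
A=\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&1&1\\1&0&0\end{pmatrix}.
\]
Both are safe components of $A+B$, anchored by their first rows. Each contains a solution made of surviving choices, so $\mathrm{CRC}\cap\mathrm{ES}$ does not solve $A+B$. Coherent players avoid $B$, and player 1 chooses the anchor of $A$. Thus $\COH$ solves $A+B$.
\end{example}

\subsection{Two ideals of a rational agent}

Ideal rationality may well demand more than coherence. We consider two ways of demanding more.

\begin{definition}
The class $\OPT$ consists of the coherent protocols that are computable, follow CRC and ES, and solve every game that has a solution.

A protocol is \textbf{separable} if $\Sigma(G\times H,i)=\Sigma(G,i)\times\Sigma(H,i)$ whenever $G$ and $H$ have winning profiles. The class $\SEP$ consists of the separable protocols that follow CRC and satisfy Dominance for all components, safe or not.
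\end{definition}

Both classes are contained in $\COH$, and Section~\ref{sec:rival} shows that both are nonempty.

\begin{remark}
The two ideals cannot be merged, because no separable protocol follows ES. Let $1$ and $x$ be the $1\times1$ and $2\times2$ games in which all profiles win, and let coefficients count disjoint copies. Then
\[
(1+2x)\times(1+x)=1+3x+2x^2,\qquad (2+x)\times(1+x)=2+3x+x^2 .
\]
A component that occurs more than once contains no solution. In the game $1+x$, the first identity would therefore force the component $1$, and the second the component $x$.
\end{remark}

Following Lewis's requirement that a convention have an alternative, we call a two-player game \textbf{contested} in a class of protocols if two protocols in the class each solve it, but always lose when paired with each other. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be $\OPT$ or $\SEP$. No decidable class of two-player games contains all those solved by $\COH$ and none of those contested in $\mathcal C$.

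In particular, for every class $\mathcal I$ of protocols with $\mathcal C\subseteq\mathcal I\subseteq\COH$, it is undecidable whether $\mathcal I$ solves a given two-player game.
\end{theorem}

\section{Encoding tilings in coordination games}

A \textbf{domino system} $\mathcal D=(D,R_1,R_2)$ consists of a finite nonempty set $D$ and relations $R_1,R_2\subseteq D^2$. A \textbf{tiling} is a map $\tau:\mathbb Z^2\to D$ with $(\tau(p),\tau(p+e_d))\in R_d$ for all $p$ and $d=1,2$, where $e_1,e_2$ are the unit vectors. It is \textbf{periodic} if it factors through a finite torus $(\mathbb Z/s\mathbb Z)^2$.

\begin{theorem}[Gurevich and Koryakov \cite{GK}; see {\cite[Theorem 3.1.7]{BGG}}]\label{thm:GK}
No decidable set of domino systems contains all those with a periodic tiling and none of those with no tiling.
\end{theorem}

This section proves the following theorem. We write $G^*=G\times G^T$.

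\begin{theorem}\label{thm:encoding}
From a domino system $\mathcal D$ one can compute connected two-player games $A$ and $B$ with the following properties.
\begin{enumerate}
\item[(a)] They have the same rows and the same columns, and the number of rows differs from the number of columns. Each has exactly one surely winning row, and $|W_B|<|W_A|$.
\item[(b)] If $\mathcal D$ has a periodic tiling, then $B^k\sqsubset A^k$ for some $k\geq1$.
\item[(c)] If $\mathcal D$ has no tiling, then there are no $k\geq1$ and $K$ with $W_K\neq\emptyset$ such that $(B^*)^k\times K\sqsubseteq(A^*)^k\times K$. Nor are there any such that $B^k\times K\sqsubseteq A^k\times K$.
\end{enumerate}
\end{theorem}

Each choice will consist of four slots. We arrange that a map witnessing $B^k\sqsubseteq A^k$ must connect the slots of the $k$ copies of $B$ to the slots of the $k$ copies of $A$, one by one. The winning profiles will then force the pattern of connections to be a tiled torus.

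\subsection{Wirings and tests}

Put $r=2+|D^2\setminus R_1|+|D^2\setminus R_2|$. For each \textbf{slot} $i\in\{0,1,2,3\}$ let
\[
q_i=|D|+3r+2+i,\qquad Y_i=\{1,\dots,q_i\}.
\]
Let $Y=Y_0\times Y_1\times Y_2\times Y_3$, and fix a surjection $\ell:Y_0\to D$. Given $k$, a \textbf{position} is a pair $(u,i)$ of a copy $u\in[k]=\{1,\dots,k\}$ and a slot $i$.

\begin{definition}
A \textbf{wiring} of order $k$ consists of permutations $\pi_0,\dots,\pi_3$ of $[k]$ and a permutation $g_{u,i}$ of $Y_i$ for each position. It \textbf{connects} the position $(u,i)$ to $(\pi_iu,i)$, and it transforms $y\in Y^k$ into the tuple $y'\in Y^k$ given by
\[
y'_{\pi_iu,\,i}=g_{u,i}(y_{u,i}).
\]
A \textbf{test} consists of three slots $(i,j,l)$ and four sets $\Phi,\Psi,\Phi',\Psi'\subseteq Y$. Its \textbf{path} from $u\in[k]$ is
\[
u,\qquad w=\pi_iu,\qquad u'=\pi_j^{-1}w,\qquad w'=\pi_lu'.
\]
The test \textbf{fails} at $u$ if there is $y\in Y^k$ such that
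\begin{equation}\label{eq:fail}
y_u\in\Phi,\qquad y'_w\in\Psi,\qquad y_{u'}\in\Phi',\qquad y'_{w'}\in\Psi'.
\end{equation}
\end{definition}

We use the following $r$ tests, where $y$ ranges over $Y$.
\begin{itemize}
\item Two \textbf{square tests}, with slots $(1,0,2)$ and $(2,0,1)$. In both,
\[
\Phi=\{y_3=1\},\qquad \Psi=\Phi'=Y,\qquad \Psi'=\{y_3\neq1\}.
\]
\item For $d=1,2$ and each $(t,t')\in D^2\setminus R_d$, an \textbf{adjacency test} with slots $(0,d,0)$ and
\[
\Phi=\Phi'=\{y_0=1\},\qquad \Psi=\{\ell(y_0)=t'\},\qquad \Psi'=\{\ell(y_0)=t\}.
\]
\end{itemize}

\begin{lemma}\label{lem:wiring}
If $\mathcal D$ has a periodic tiling, there is a wiring in which no test fails. If $\mathcal D$ has no tiling, there is $\varepsilon>0$ such that every wiring of any order $k$ has at least $\varepsilon k$ copies at which some test fails.
\end{lemma}

\begin{proof}
Replacing every $\pi_i$ by $\pi_0^{-1}\pi_i$ does not affect failures, so we assume that $\pi_0$ is the identity. Put $\tau(u)=\ell(g_{u,0}(1))$. The adjacency test for $d$ and $(t,t')$ fails at $u$ exactly when $\tau(\pi_d^{-1}u)=t$ and $\tau(u)=t'$.

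The paths of the square tests end at $w'=\pi_2\pi_1u$ and $w'=\pi_1\pi_2u$. If $w'\neq\pi_3u$, then $y_{u,3}$ and $y'_{w',3}$ can be chosen independently, and the test fails at $u$. If $w'=\pi_3u$ and $g_{u,3}$ is the identity, it does not.

Given a periodic tiling, identify $[k]$ with its torus. Let $\pi_1,\pi_2,\pi_3$ be the translations by $e_1$, $e_2$ and $e_1+e_2$. Choose the $g_{u,0}$ so that $\tau$ is the tiling, and let the other $g_{u,i}$ be identities. Then no test fails.

If there is no tiling, then by compactness some square $\{0,\dots,N\}^2$ cannot be tiled. Given a wiring and a copy $u$, put $u_{a,b}=\pi_1^a\pi_2^bu$ for $0\leq a,b\leq N$. Suppose that no test fails at any of these copies. Then $\pi_1$ and $\pi_2$ commute at each of them, and induction on $a$ gives $\pi_2u_{a,b}=u_{a,b+1}$ for $b<N$. By the adjacency tests, $(a,b)\mapsto\tau(u_{a,b})$ tiles the square, a contradiction. Each map $u\mapsto u_{a,b}$ is a permutation, so we may take $\varepsilon=(N+1)^{-2}$.
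\end{proof}

\subsection{Performing a test with three bits}

For probability laws on $\{0,1\}^m$, write $\mu\leq\nu$ if they can be coupled so that the first vector is always coordinatewise at most the second. This relation is transitive and is preserved by independent products. Let $\Ber(p)$ be the law of a bit that equals $1$ with probability $p$. Define a law $\eta$ on two bits by
\[
\eta(00)=\eta(11)=\tfrac18,\qquad \eta(01)=\eta(10)=\tfrac38 .
\]
Moving mass $\frac14$ from $00$ to $01$ or to $10$ shows that
\begin{equation}\label{eq:eta}
\Ber(\tfrac12)\otimes\Ber(\tfrac14)\leq\eta,\qquad
\Ber(\tfrac14)\otimes\Ber(\tfrac12)\leq\eta .
\end{equation}

We define two laws of a triple of bits $(\xi_1,\xi_2,\xi_3)$. They depend on four switches, named $\Phi,\Psi,\Phi',\Psi'$ after the sets that will control them.
\begin{itemize}
\item In the \textbf{lower law} $\mu$, the bit $\xi_1$ is independent of $(\xi_2,\xi_3)$. It has law $\Ber(\frac12)$ if $\Phi$ is on, and $\Ber(\frac14)$ otherwise. The bits $\xi_2,\xi_3$ each have law $\Ber(\frac14)$. They are equal if $\Phi'$ is on, and independent otherwise.
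\item In the \textbf{upper law} $\nu$, the pair $(\xi_1,\xi_2)$ is independent of $\xi_3$. It has law $\eta$ if $\Psi$ is on, and equals $11$ otherwise. The bit $\xi_3$ has law $\Ber(\frac12)$ if $\Psi'$ is on, and equals $1$ otherwise.
\end{itemize}
All probabilities are multiples of $\frac1{64}$, and $111$ always has positive probability.

\begin{lemma}\label{lem:bits}
If some switch is off, then $\mu\leq\nu$. If all are on, then $\mu(111)=\frac18$ and $\nu(111)=\frac1{16}$.
\end{lemma}

\begin{proof}
We always have $\eta\otimes\Ber(\frac12)\leq\nu$. Both possible lower laws of $(\xi_2,\xi_3)$ are at most $\Ber(\frac12)\otimes\Ber(\frac12)$. Hence, if $\Phi$ is off, then $\mu\leq\Ber(\frac14)\otimes\Ber(\frac12)\otimes\Ber(\frac12)$. If $\Phi'$ is off, then $\mu\leq\Ber(\frac12)\otimes\Ber(\frac14)\otimes\Ber(\frac14)$. In both cases \eqref{eq:eta} gives $\mu\leq\nu$.

If $\Psi$ is off, only the third bits need to be coupled, and $\frac14\leq\frac12$. If $\Psi'$ is off, only the first two bits need to be coupled. Their lower law is at most $\Ber(\frac12)\otimes\Ber(\frac14)$, so \eqref{eq:eta} applies again. With all switches on, $\mu(111)=\frac12\cdot\frac14$ and $\nu(111)=\frac18\cdot\frac12$.
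\end{proof}

\subsection{The games $A$ and $B$}

Give each test $\theta$, with slots $(i,j,l)$, three \textbf{bits} $\theta_1,\theta_2,\theta_3$, located in the slots $i,j,l$ respectively. Number the $3r$ bits by $2,\dots,3r+1$. Neither $1$ nor any $q_i$ is the number of a bit.

The set $\Row$ of rows consists of all quadruples $S=(S_0,\dots,S_3)$ of nonempty sets $S_i\subseteq Y_i$. The row $h=(Y_0,\dots,Y_3)$ is the \textbf{hub}. The set of columns is $\Col=Y\times\Omega$, where $\Omega=[64]^r$. We call $y$ the \textbf{value} of the column $(y,\omega)$.

In each of the two games, every column sets every bit to $0$ or $1$. We choose the settings so that, for fixed $y$ and uniformly random $\omega$, the triples belonging to different tests are independent. The triple of a test has the lower law in $B$ and the upper law in $A$, and a switch is on exactly when $y$ belongs to the set of that name in the test. One coordinate of $\omega$ per test suffices for this. In both games,
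\begin{quote}
a row $S$ wins with a column of value $y$ if and only if, for every slot $i$, we have $y_i\in S_i$ and, if $|S_i|$ is the number of a bit located in slot $i$, the column sets that bit to $1$.
\end{quote}
Thus singletons read the value of a column, sets of suitable sizes read its bits, and the full sets $Y_i$ impose no condition. A column is \textbf{full} if it sets every bit to $1$. Both games have full columns of every value.

\begin{proof}[Proof of Theorem~\ref{thm:encoding}(a)]
The hub wins with every column, and every row wins with some full column. So both games are connected. A row with $S_i\neq Y_i$ loses with at least a fraction $1/q_3$ of the columns, so the hub is the only surely winning row. The number $|\Row|=\prod_i(2^{q_i}-1)$ is odd, and $|\Col|$ is even.

Fix a row $S$ and a value $y\in\prod_iS_i$. The fraction of columns of value $y$ that win with $S$ is the probability that certain bits, at most one per slot, all equal $1$. This probability is a product over the tests, and each factor is at least as large in $A$ as in $B$. For a square test this follows from Lemma~\ref{lem:bits}, as $\Phi\cap\Psi'=\emptyset$. For an adjacency test, $\theta_1$ and $\theta_3$ share a slot, so one of them is not involved. We may then turn off $\Phi$ or $\Psi'$, respectively, without changing the probabilities, and Lemma~\ref{lem:bits} applies again. If $S$ involves only a bit $\theta_2$, the probability is $\frac14$ in $B$ and at least $\frac12$ in $A$. Hence $|W_B|<|W_A|$.
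\end{proof}

A column of $B^k$ or $A^k$ has a value in $Y^k$ and sets each bit in each copy. A wiring connects a bit located in slot $i$ of copy $u$ in $B^k$ to the same bit of copy $\pi_iu$ in $A^k$. For a test $\theta$ with path $u,w,u',w'$, it therefore connects
\begin{align*}
&\text{the \textbf{lower triple} }(\theta_1\text{ in }u,\ \theta_2\text{ in }u',\ \theta_3\text{ in }u')\text{ of }B^k\\
\text{to }&\text{the \textbf{upper triple} }(\theta_1\text{ in }w,\ \theta_2\text{ in }w,\ \theta_3\text{ in }w')\text{ of }A^k .
\end{align*}
Each of $w,u',w'$ depends bijectively on $u$. So, as $(\theta,u)$ varies, the lower triples partition the bits of $B^k$ and the upper triples partition those of $A^k$. The lower triples only separate $\theta_1$ from $(\theta_2,\theta_3)$, which are independent in $B$. The upper triples only separate $(\theta_1,\theta_2)$ from $\theta_3$, which are independent in $A$. This gives the following observation.
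\begin{enumerate}
\item[$(\star)$] In a uniformly random column of $B^k$ of value $y$, the lower triples are independent and have lower laws. In a uniformly random column of $A^k$ of value $y'$, the upper triples are independent and have upper laws. The switches for $(\theta,u)$ are given by the four conditions in \eqref{eq:fail}.
\end{enumerate}

\subsection{From periodic tilings to improvements}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}(b)]
By Lemma~\ref{lem:wiring}, take a wiring of some order $k$ in which no test fails. Map each row $S$ of $B^k$ to the row $S'$ of $A^k$ with $S'_{\pi_iu,i}=g_{u,i}(S_{u,i})$. This is a bijection.

Fix $y\in Y^k$. For every $(\theta,u)$ some switch is off. By $(\star)$ and Lemma~\ref{lem:bits}, we can couple a uniform column of $B^k$ of value $y$ with a uniform column of $A^k$ of value $y'$ so that each bit of the first is at most the bit connected to it in the second. Both sets of columns have size $|\Omega|^k$, so the coupling is a multiple of a doubly stochastic matrix. By Birkhoff's theorem its support contains a bijection. These bijections, one for each $y$, together form a bijection of the columns.

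The two maps preserve the membership of values in sets, preserve the sizes of the sets, and never lower a bit. Hence they send winning profiles to winning profiles. By (a), $B^k\sqsubset A^k$.
\end{proof}

\subsection{From improvements to tilings}

In a Cartesian product of graphs, two tuples are adjacent if they are adjacent in one coordinate and equal in the others. A graph with at least two vertices is \emph{prime} if it is not a product of two smaller graphs. Complete graphs on at least two vertices are prime, and every finite connected graph is a (possibly empty) product of primes. We use this form of the Sabidussi--Vizing theorem.

\begin{theorem}[{\cite[Theorem 6.8]{HIK}}]\label{thm:SV}
Let $F$ be an isomorphism between two Cartesian products of finite connected prime graphs. Then there are a bijection $\alpha$ between their factors and isomorphisms $F_s$ from factor $s$ to factor $\alpha(s)$ such that $F(x)_{\alpha(s)}=F_s(x_s)$ for all $x$ and $s$.
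\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}(c)]
Multiplying $B^k\times K\sqsubseteq A^k\times K$ by its transpose gives $(B^*)^k\times K^*\sqsubseteq(A^*)^k\times K^*$, so it suffices to prove the first assertion. Suppose that $\mathcal D$ has no tiling and that
\begin{equation}\label{eq:cat}
B^k\times(B^T)^k\times K\ \sqsubseteq\ A^k\times(A^T)^k\times K .
\end{equation}
Applying \eqref{eq:cat} to one block of copies at a time, we may replace $k$ by any multiple of it while keeping $K$. We thus take $k$ arbitrarily large. All constants below depend only on $\mathcal D$ and $K$.

The rows on either side of \eqref{eq:cat} are the triples $(S,x,z)$ with $S\in\Row^k$, $x\in\Col^k$ and $z$ a row of $K$. The columns are the triples $(b,T,\kappa)$ with $b\in\Col^k$, $T\in\Row^k$ and $\kappa$ a column of $K$. Let $f_1$ and $f_2$ be bijections of the rows and of the columns that witness \eqref{eq:cat}.

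\medskip\noindent
\emph{Step 1: the map $f_1$ is close to a wiring.}
Let $\mathcal Z$ be the family of winning extensions of maximum size among the columns of $K$. On either side, $(b,T,\kappa)$ has a winning extension of maximum size exactly when all entries of $b$ are full, $T=h^k$, and the extension of $\kappa$ is in $\mathcal Z$. The largest extensions are therefore the same on both sides. They are the pairwise distinct sets
\[
N(y,Z)=\{(S,x,z): y_{u,i}\in S_{u,i}\text{ for all }(u,i),\text{ and }z\in Z\},
\qquad y\in Y^k,\ Z\in\mathcal Z .
\]
The injection $f_1$ sends the extension of a column into the extension of its image. Hence it permutes the sets $N(y,Z)$ and induces a permutation $F$ of $Y^k\times\mathcal Z$.

If $y$ and $\tilde y$ differ in $d$ positions, then
\[
\frac{|N(y,Z)\cap N(\tilde y,\tilde Z)|}{|N(y,Z)|}=2^{-d}\,\frac{|Z\cap\tilde Z|}{|Z|}.
\]
Join $(y,Z)$ and $(\tilde y,\tilde Z)$ when this ratio is $\frac12$. This happens exactly when $d=1$ and $Z=\tilde Z$, or when $d=0$ and $|Z\cap\tilde Z|=|Z|/2$. The resulting graph is thus the Cartesian product of a complete graph on $Y_i$ for every position $(u,i)$ and a graph $\Gamma$ on $\mathcal Z$. The permutation $F$ is an automorphism of this graph.

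Fix a connected component $\Gamma_0$ of $\Gamma$. Then $F$ maps $Y^k\times\Gamma_0$ onto $Y^k\times\Gamma_1$ for some component $\Gamma_1$. Factor $\Gamma_0$ and $\Gamma_1$ into primes and apply Theorem~\ref{thm:SV}. Call a position \textbf{regular} if its factor is sent to the factor of a position. At most $\log_2|\mathcal Z|$ positions are irregular, since this bounds the number of prime factors of $\Gamma_1$. The $q_i$ are distinct, so a regular position $(u,i)$ is sent to a position $(\pi_iu,i)$ in the same slot, by a permutation $g_{u,i}$ of $Y_i$. Extend these data arbitrarily to a wiring.

Fix a column $\kappa_0$ of $K$ whose extension belongs to $\Gamma_0$, and a row $z_0$ in that extension. We claim that
\begin{equation}\label{eq:rows}
f_1(S,x,z_0)=(S',x',z')\quad\Longrightarrow\quad
S'_{\pi_iu,i}=g_{u,i}(S_{u,i})\ \text{ for all regular }(u,i).
\end{equation}
Indeed, $F$ maps the set of $(y,Z)\in Y^k\times\Gamma_0$ with $(S,x,z_0)\in N(y,Z)$ onto the corresponding set for $(S',x',z')$ in $Y^k\times\Gamma_1$. These sets are
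\[
\prod_{u,i}S_{u,i}\times\{Z\in\Gamma_0:z_0\in Z\}
\qquad\text{and}\qquad
\prod_{u,i}S'_{u,i}\times\{Z\in\Gamma_1:z'\in Z\},
\]
and the first is nonempty. Projecting to a regular position and its image gives \eqref{eq:rows}.

\medskip\noindent
\emph{Step 2: failed tests create a shortage of columns.}
For a test $\theta$ with path $u,w,u',w'$, let $J(\theta,u)$ consist of the positions of the copies $u$ and $u'$ and the positions that the wiring connects to positions of $w$ or $w'$. Condition \eqref{eq:fail} depends only on the entries of $y$ in $J(\theta,u)$. Each such set has at most $16$ elements, and each position lies in $J(\theta,u)$ for at most $4r$ pairs $(\theta,u)$.

By Lemma~\ref{lem:wiring} there are at least $\varepsilon k$ failures $(\theta,u)$. Discard the boundedly many whose sets contain an irregular position, and choose greedily among the others. For some constant $\delta>0$ and all large $k$, this gives $m\geq\delta k$ failures whose sets are pairwise disjoint and consist of regular positions. Let $J$ be the union of these sets. By disjointness, a single $y\in Y^k$ satisfies \eqref{eq:fail} for all $m$ failures.

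Let $E$ be the set of columns of $B^k$ whose value agrees with $y$ on $J$ and in which the $m$ chosen lower triples equal $111$. Let $E'$ be the set of columns of $A^k$ whose value agrees with $y'$ on the image of $J$ and in which the $m$ chosen upper triples equal $111$. With $p=\prod_{(u,i)\in J}1/q_i$, observation $(\star)$ and Lemma~\ref{lem:bits} give
\begin{equation}\label{eq:short}
|E|=p\,8^{-m}|\Col|^k,\qquad |E'|=p\,16^{-m}|\Col|^k .
\end{equation}

\medskip\noindent
\emph{Step 3: the other factors cannot make up the shortage.}
Let $b\in E$ and write $f_2(b,h^k,\kappa_0)=(a,T,\kappa)$. We first show that $a\in E'$. Take $(u,i)\in J$, and let $S$ have $\{y_{u,i}\}$ in this position and full sets elsewhere. For any $x$, the row $(S,x,z_0)$ wins with $(b,h^k,\kappa_0)$, so its image wins with $(a,T,\kappa)$. By \eqref{eq:rows}, the value of $a$ in position $(\pi_iu,i)$ is $g_{u,i}(y_{u,i})$. Next, suppose that $b$ sets to $1$ the bit numbered $e$ in position $(u,i)$. The same argument, with an $e$-element set containing $y_{u,i}$ in place of the singleton, shows that $a$ sets the connected bit to $1$. Hence $a\in E'$.

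We next restrict $T$. All $|\Col|^k$ rows $(h^k,x,z_0)$ win with $(b,h^k,\kappa_0)$. In their images $(S',x',z')$, the pair $(S',z')$ takes boundedly many values, by \eqref{eq:rows}. Since $f_1$ is injective, $x'$ ranges over at least a constant positive fraction of $\Col^k$. All these $x'$ win with $T$ in $A^k$. But if $T$ has $t$ entries other than the hub, it wins with at most a fraction $(1-1/q_3)^t$ of $\Col^k$. So $t$ is bounded by a constant, and $T$ belongs to a set of size $k^{O(1)}$ that does not depend on $b$.

Finally, $\kappa$ has boundedly many possible values. Since $f_2$ is injective, $|E|\leq k^{O(1)}|E'|$. By \eqref{eq:short} this means $2^{\delta k}\leq k^{O(1)}$, which is false for large $k$.
\end{proof}

\section{Coordination with rival conventions}\label{sec:rival}

Let $G_{\mathcal D}=A+B$, with $A$ and $B$ as in Theorem~\ref{thm:encoding}. We show that $G_{\mathcal D}$ is contested when $\mathcal D$ has no tiling. The protocols that witness this must be defined on all games.

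\subsection{Safe components and surviving choices}

\begin{lemma}\label{lem:safe}
For every $\mathcal D$ and $k\geq1$, the components $A^k$ and $B^k$ of $G_{\mathcal D}^k$ are safe. They are the unique components with the most and the fewest winning profiles, respectively.
\end{lemma}

\begin{proof}
The components are the products of $k$ factors, each $A$ or $B$. So the second assertion follows from $|W_B|<|W_A|$. No symmetry exchanges the players, as they have different numbers of choices. Every symmetry therefore preserves $A^k$ and $B^k$ and fixes the unique surely winning row of each.
\end{proof}

\begin{lemma}\label{lem:survive}
Let $G$ and $H$ be $n$-player games with winning profiles.
\begin{enumerate}
\item[(a)] A choice $(c,d)$ is undominated in $G\times H$ if and only if $c$ and $d$ are undominated. It survives if and only if $c$ and $d$ survive.
\item[(b)] Every component of $G$ contains a winning box of surviving choices. If the component contains a solution of $G$, this box can be taken to be a solution.
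\end{enumerate}
\end{lemma}

\begin{proof}
(a) The extension of $(c,d)$ is the product of the extensions of $c$ and $d$. Losing choices are dominated in all three games, and inclusion between nonempty products is coordinatewise. This proves the first assertion. One round of deletion thus leaves the product of the reduced games. These still have winning profiles, so the second assertion follows by induction.

(b) Let $X_1\times\dots\times X_n$ be a winning box in the game left after $t$ rounds. Replace each $X_i$ by the set of undominated choices of player $i$ in that game whose extension there contains the extension of some member of $X_i$. The new box is nonempty and remains after $t+1$ rounds. Changing one coordinate at a time shows that it is winning and lies in the same component. The construction commutes with the symmetries of $G$, so it turns solutions into solutions. Now iterate.
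\end{proof}

\subsection{Computable conventions that win whenever possible}

A \textbf{pointed game} $(G,\sigma)$ is a game with a distinguished winning profile. A homomorphism maps each player's choices to choices of the same player and preserves winning profiles, as well as the distinguished profile if there is one. Write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. Clearly $\hom(F,G\times H)=\hom(F,G)\hom(F,H)$. For pointed games these numbers are positive, since all of $F$ can be mapped to the distinguished profile.

By the theorem of Lov\'asz \cite{Lovasz}, two $n$-player games are isomorphic if they receive equally many homomorphisms from every $n$-player game, and likewise for pointed games. (The usual proof applies within these classes. Inversion over the quotients of $F$, which are again games, gives equal numbers of injective homomorphisms, and hence injective homomorphisms in both directions.) In particular, $G^a\cong H^a$ implies $G\cong H$ for $a\geq1$.

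\begin{proposition}\label{prop:opt}
If $\mathcal D$ has no tiling, then $G_{\mathcal D}$ is contested in $\OPT$.
\end{proposition}

\begin{proof}
Call a profile of a game $G$ \textbf{admissible} if it lies in a solution and consists of surviving choices. By Lemma~\ref{lem:survive}(b), every component containing a solution contains an admissible profile. In particular, every safe component does.

For each $n$, fix an effective list $F_1,F_2,\dots$ of all pointed $n$-player games. Let $\sigma$ be admissible, let $X$ be its component, and let $\beta$ be an ordering of the players. Write $(G,\sigma)^\beta$ for the pointed game with its players reordered by $\beta$. The \textbf{score} of $(\sigma,\beta)$ is the sequence
\[
\bigl(\,|W_X|,\ \hom(F_1,(G,\sigma)^\beta),\ \hom(F_2,(G,\sigma)^\beta),\ \dots\bigr).
\]
Order scores lexicographically. If $G$ has a solution, let $\Sigma^+$ select the choices that occur in pairs of maximum score. Otherwise let it select all surviving choices.

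This protocol is structural and follows CRC and ES. By Lov\'asz's theorem, the profiles in pairs of maximum score form one orbit under the symmetries of $G$. They all lie in one solution, so $\Sigma^+$ solves every game that has a solution. It is computable: to compare two scores, test the pointed games for isomorphism, and if they are not isomorphic, search for the first difference. It satisfies Dominance because of the first entry of the score.

For Repetition, let $c\in\Sigma^+(G,i)$ and suppose that $c^k$ lies in a safe component of $G^k$. This component is $X^k$, where $X$ is the component of $c$. Permuting the copies is a symmetry, so an anchor of $X^k$ has the form $d^k$. Symmetries of $G$ act diagonally on $G^k$, so $d$ is an anchor of $X$. Hence $G$ has a solution, and $c$ occurs in a pair $(\sigma,\beta)$ of maximum score. The profile $\sigma$ contains $d$, because the other choices of that player in $X$ are dominated. So $\sigma^k$ contains the anchor $d^k$ and lies in a solution. By Lemma~\ref{lem:survive}(a), it is admissible.

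Conversely, every admissible profile of $G^k$ is a tuple of admissible profiles of $G$. This follows from Lemma~\ref{lem:survive}(a) and the fact that, by the diagonal action, a solution of $G^k$ projects to a solution in each copy. For a fixed ordering of the players, the score of such a tuple is the entrywise product of the scores of its members. Entrywise multiplication of positive sequences respects the lexicographic order. Thus $(\sigma^k,\beta)$ has maximum score, and $c^k\in\Sigma^+(G^k,i)$. We have shown that $\Sigma^+\in\OPT$.

Now call a game \textbf{exceptional} if it is a full renaming of $G_{\mathcal D}^k$ for some $k\geq1$. This property is decidable. Define $\Sigma^-$ like $\Sigma^+$, but use $1/|W_X|$ as the first entry of the score in exceptional games. Only Dominance and Repetition need to be checked again.

By Lemma~\ref{lem:safe}, in $G_{\mathcal D}^k$ the protocol $\Sigma^-$ selects only choices of $B^k$. Every other component is isomorphic to $A^j\times B^{k-j}$ for some $j\geq1$, where $B^0$ is the winning $1\times1$ game. By Theorem~\ref{thm:encoding}(c) with $K=B^{k-j}$, none of them improves $B^k$. So Dominance holds.

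The proof of Repetition is unchanged once we know that, for $a\geq1$, a game $H$ is exceptional if and only if $H^a$ is. One direction is clear. For the other, after exchanging the players if necessary, suppose that $H^a\cong G_{\mathcal D}^b$. If $H$ has $m$ components, then $m^a=2^b$, so $b=at$ for an integer $t\geq1$. Then $H^a\cong(G_{\mathcal D}^t)^a$, and hence $H\cong G_{\mathcal D}^t$.

Thus $\Sigma^-\in\OPT$. Both protocols solve $G_{\mathcal D}$, one in $A$ and the other in $B$. They therefore always lose when paired.
\end{proof}

\subsection{Separable conventions}

A \textbf{ranking} assigns to each game $X$ with $W_X\neq\emptyset$ an element $\rho(X)$ of a linearly ordered abelian group, which may depend on the number of players. We require that $\rho$ be invariant under full renamings and that
\[
\rho(X\times X')=\rho(X)+\rho(X'),\qquad X\sqsubset X'\ \Longrightarrow\ \rho(X)<\rho(X').
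\]
One ranking is $\log|W_X|$. Given a ranking $\rho$, let $\Sigma_\rho$ select the surviving choices in the components of highest rank, and all choices if there is no winning profile. By Lemma~\ref{lem:survive}(b) this is a protocol. It follows CRC and satisfies Dominance for all components. The components of highest rank in a product are the products of components of highest rank, so it is separable by Lemma~\ref{lem:survive}(a). Hence $\Sigma_\rho\in\SEP$.

\begin{proposition}\label{prop:sep}
If $\mathcal D$ has no tiling, then $G_{\mathcal D}$ is contested in $\SEP$.
\end{proposition}

\begin{proof}
If $\rho(A)\neq\rho(B)$, then $\Sigma_\rho$ plays in a single component of $G_{\mathcal D}$, where the only surviving row is the hub. So it solves $G_{\mathcal D}$. The ranking $\log|W_X|$ puts $A$ above $B$. It remains to find a ranking that puts $B$ above $A$.

The isomorphism types of two-player games with winning profiles form a commutative monoid under $\times$. Let $V$ be its Grothendieck group tensored with $\mathbb Q$, and let $[X]\in V$ be the class of $X$. Then $[X]=[X']$ exactly when $X^m\times K\cong(X')^m\times K$ for some $m\geq1$ and some $K$ in the monoid. Consider the vectors
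\[
[B^*]-[A^*]\qquad\text{and}\qquad [X']-[X]\quad\text{for all }X\sqsubset X' .
\]
Suppose that a nontrivial nonnegative rational combination of them is zero. Clearing denominators and multiplying the games gives
\[
(B^*)^k\times X'\times K\ \cong\ (A^*)^k\times X\times K,
\]
where $k\geq0$ and $X\sqsubseteq X'$, and where $X\sqsubset X'$ if $k=0$. Counting winning profiles excludes $k=0$. For $k\geq1$ we obtain $(B^*)^k\times(X'\times K)\sqsubseteq(A^*)^k\times(X'\times K)$, contrary to Theorem~\ref{thm:encoding}(c).

The vectors therefore lie in a convex cone that omits $0$. By Zorn's lemma, extend it to a maximal such cone. This cone contains $v$ or $-v$ for each $v\neq0$, since otherwise $v$ could be adjoined. It is thus the set of positive elements of a linear order on $V$ compatible with addition. Put $\rho(X)=[X^*]$ for two-player games, and $\rho(X)=\log|W_X|$ for the others. This is a ranking, because $(X^T)^*\cong X^*$ and because $X\sqsubset X'$ implies $X^*\sqsubset(X')^*$. By construction, $\rho(A)<\rho(B)$.
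\end{proof}

\section{On the undecidability of pure rationality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\mathcal D$ has a periodic tiling. By Theorem~\ref{thm:encoding}(b), $B^k\sqsubset A^k$ for some $k$, and by Lemma~\ref{lem:safe} both are safe components of $G_{\mathcal D}^k$. By Dominance, no coherent protocol selects a choice of $B^k$ in $G_{\mathcal D}^k$. By Repetition, none selects a choice of $B$ in $G_{\mathcal D}$. So both players choose in $A$, and by IRC player 1 chooses the hub. Hence $\COH$ solves $G_{\mathcal D}$.

If $\mathcal D$ has no tiling, then $G_{\mathcal D}$ is contested in $\mathcal C$, by Propositions~\ref{prop:opt} and~\ref{prop:sep}. Since $G_{\mathcal D}$ is computable from $\mathcal D$, a decidable separating class of games would contradict Theorem~\ref{thm:GK}.

Finally, if $\mathcal C\subseteq\mathcal I\subseteq\COH$, then $s(\mathcal I)$ contains $s(\COH)$ and contains no game contested in $\mathcal C$. So the two-player games in $s(\mathcal I)$ form a separating class.
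\end{proof}

Suppose now that $\mathcal I$ is the class of protocols of the ideally rational agents. In the sense of \cite{GKR}, it is then the strongest purely rational principle. Call a protocol $\Pi$ \textbf{sound} if $\Sigma(G,i)\subseteq\Pi(G,i)$ for all $\Sigma\in\mathcal I$ and all $G$ and $i$. This means that ``select only choices permitted by $\Pi$'' is a purely rational principle. Each principle in the hierarchy of \cite{GKR} has this form for some computable $\Pi$.

\begin{corollary}\label{cor:incomplete}
Let $\OPT\subseteq\mathcal I\subseteq\COH$ or $\SEP\subseteq\mathcal I\subseteq\COH$, and let $\Pi$ be sound and computable. Then $\Pi$ fails to solve infinitely many nonisomorphic two-player games that $\COH$ solves. Moreover, some sound computable protocol solves strictly more games than $\Pi$.
\end{corollary}

\begin{proof}
The class of two-player games solved by $\Pi$ is decidable and contained in $s(\mathcal I)$. If it missed only finitely many isomorphism types of two-player games in $s(\COH)$, adding them would contradict Theorem~\ref{thm:main}. Take one missing game $G$. On the full renamings of $G$, change $\Pi$ so that it permits exactly the choices selected by members of $\mathcal I$. This change is specified by a finite table. The new protocol is sound and computable, and it solves $G$ as well.
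\end{proof}

Although no algorithm recognises the games that coherence solves, each of them has a finite justification.

\begin{proposition}
The class $s(\COH)$ is recursively enumerable.
\end{proposition}

\begin{proof}
A protocol is a point in a product of finite sets, one for each game up to full renaming. Each instance of IRC, Dominance or Repetition is a decidable condition on at most two coordinates. By compactness, if no coherent protocol selects a choice $c$ in $G$, then finitely many instances already exclude it, and we can search for them. Finally, $\COH$ solves $G$ exactly when every losing profile of $G$ contains such an excluded choice.
\end{proof}

\begin{remark}
Neither postulate can be dropped. Without Repetition, coherence constrains one game at a time, and the class of solved games is decidable. Without Dominance, the protocol selecting all undominated choices qualifies, by Lemma~\ref{lem:survive}(a). The class of solved games is then the decidable class $s(\mathrm{IRC})$. Some lower bound on $\mathcal I$ is also needed, since declaring the single convention $\Sigma^+$ to be the only rational behaviour would give a decidable class.
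\end{remark}

\section{Concluding remarks}

We have shown that, under Dominance and Repetition, no effective criterion separates the games solved by rationality from those that depend on a convention. The difficulty met in \cite{GKR} thus has a mathematical cause, which persists for every notion of an ideal agent lying between $\OPT$ or $\SEP$ and $\COH$. An algorithm can behave coherently, as $\Sigma^+$ does. What it cannot do is decide whether every coherent stranger is bound to coordinate with every other.

Several questions remain.
\begin{itemize}
\item The separable convention in Proposition~\ref{prop:sep} is obtained by Zorn's lemma. We do not know whether it can always be chosen computable, as the conventions in Proposition~\ref{prop:opt} are.
\item Our games are large, and both players have many choices. Is $s(\COH)$ decidable on two-player games in which one player has a bounded number of choices?
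\item We have considered only guaranteed wins. It would be interesting to formulate coherence for randomised protocols and to ask whether the winning probability that it guarantees can be approximated.
\end{itemize}

\end{document}
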